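# Fingerprint Doubling: Smaller Online Coresets for Binary Losses, and a Polynomial Separation from Offline Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online coreset keeps or discards each example on arrival and must preserve the cumulative loss of every hypothesis up to a small relative error. For a class of zero–one losses with eluder dimension $D$ and Littlestone dimension $L\le D$, sensitivity sampling keeps $\widetilde O(DL)$ examples, whereas $\widetilde O(D)$ suffice when the stream is known in advance. We show that neither rate is the online answer. We give a sampler that keeps $\widetilde O(DL^{2/3})$ examples for every class and every adaptive adversary. Conversely, some classes force every online sampler to keep $\widetilde\Omega(D\sqrt L)$ examples, even against an oblivious adversary. Together, the two arguments also separate oblivious from adaptive adversaries by a polynomial factor. The worst-case exponent of $D$ therefore lies in $[3/2,5/3]$. We do not determine it exactly.

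## 1 Introduction

In each round of the online coreset problem, an adversary presents an example $z_t$ and a sampler irrevocably assigns it a weight $w_t\ge0$. Examples of weight zero are discarded. Given a class $\mathcal F$ of zero–one loss functions, the sampler should keep few examples while ensuring that

$$
\Bigl|\sum_{t\le T}w_tf(z_t)-F_T(f)\Bigr|\le\varepsilon F_T(f),
\qquad F_T(f)=\sum_{t\le T}f(z_t),
\tag{1}
$$

for every $f\in\mathcal F$ and every $T\le n$. Empirical risk minimisation on the kept examples is then nearly optimal at all times.

If some hypothesis makes its first error at $z_t$, that example must be kept. The longest sequence of such examples has length $D$, the eluder dimension of $\mathcal F$ relative to the zero function. A theorem of Brakensiek and Guruswami [2025] implies that $\widetilde O(D/\varepsilon^2)$ examples suffice if the whole stream is known in advance.

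Online, the best general bound we know of comes from sensitivity sampling and a union bound [Kong et al., 2021; Kenneth-Mordoch and Sapir, 2025]. It is $\widetilde O(D\log|\mathcal F|/\varepsilon^2)$. Standard covers replace $\log|\mathcal F|$ by the Littlestone dimension $L$, or by the VC dimension $V$ for oblivious adversaries. In each form the bound can be quadratic in $D$.

This leaves two questions. Is the product bound optimal? Can the offline rate be attained online? We answer both in the negative. The first answer is the following theorem.

**Theorem 1 (Online coresets for every binary class).** Let $\varepsilon,\delta\in(0,1)$. Set $d=L$ if the adversary is adaptive and $d=V$ if it is oblivious. With probability at least $1-\delta$, Algorithm 1 satisfies (1) for all $f$ and $T$, and keeps at most

$$
C_0\,\varepsilon^{-8/3}\,D\,d^{2/3}\log^8\frac{n}{\varepsilon\delta}
$$

examples, for a universal constant $C_0$.

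**Approach.** Randomly discarding half of a stream preserves all hypotheses of loss about $W$, provided that their loss patterns have online descriptions much shorter than $\varepsilon^2W$. We exempt a few rounds from halving so that such descriptions exist on the remaining rounds.

A description has two parts. The *fingerprint* lists the errors of the hypothesis on a sparse set of rounds. The *false alarms* list the rounds on which a pessimistic predictor wrongly expects an error. Each fingerprint carries a mass, which doubles after a batch of false alarms. We exempt a round when the fingerprints that permit an error there have total mass at least one.

The analysis uses the eluder dimension twice. False alarms of different hypotheses can be merged into one eluder sequence, which limits the total mass. Exempt rounds can be merged in a similar way, which limits their number.

**Lower bounds and the cost of adaptivity.** Theorem 7 gives classes that require $\widetilde\Omega(D\sqrt L)$ examples online. The adversary presents many groups of examples and reveals only afterwards which group matters. Every hypothesis also errs on a sparse random set, which stops the unused groups from forming a long eluder sequence. Theorem 8 gives a class for which oblivious streams can be compressed to $\widetilde O(n^{8/9})$ examples, while an adaptive adversary forces $n/6$.

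**Outline.** Section 2 fixes the model and Section 3 describes the sampler. Section 4 proves Theorem 1, and Section 5 proves the two separations.

### 1.1 Related work

**Table 1.** Coreset sizes for general binary classes at constant accuracy, ignoring logarithms.

| Reference | Size | Stream |
|---|---|---|
| *Upper bounds* | | |
| Brakensiek and Guruswami [2025] | $D$ | known in advance |
| Online sensitivity sampling | $DV$ / $DL$ | oblivious / adaptive |
| **Theorem 1** | $DV^{2/3}$ / $DL^{2/3}$ | oblivious / adaptive |
| *Lower bounds* | | |
| An eluder sequence | $D$ | known in advance |
| **Theorem 7** | $D\sqrt L$ | oblivious |

Brakensiek and Guruswami consider a family of vectors in $\{0,1\}^n$ and the largest number $r$ of coordinates on which it realises every unit vector. They show that $O(r\varepsilon^{-2}\log^6n)$ weighted coordinates preserve all Hamming weights within $1\pm\varepsilon$. The truncated loss vectors $(f(z_t)\mathbf 1\{t\le T\})_{t\le n}$ have $r\le D$, which gives the first row of the table. They call $D$ the chain length. Their proof also uses repeated halving and unions of hypotheses, but chooses the exempt coordinates with the entire input in view.

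Sensitivity sampling originates with Langberg and Schulman [2010]. Kong et al. [2021] use an online version in reinforcement learning, with size controlled by the eluder dimension [Russo and Van Roy, 2013; Li et al., 2022] times a logarithmic covering number. Braverman et al. [2021] and Kenneth-Mordoch and Sapir [2025] study its robustness to adaptive streams. The latter ask whether their union-bound overhead can be removed for hypergraph cuts and subspace embeddings. We address the corresponding question for arbitrary binary classes.

Linear structure allows the overhead to be avoided for oblivious streams [Cohen et al., 2016; Woodruff and Yasuda, 2023], and for adaptive spectral sparsification [Goranci et al., 2026]. For uniform sampling with additive error, Ben-Eliezer and Yogev [2020] separate the two adversaries, and Alon et al. [2021] identify the Littlestone dimension as the governing parameter.

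Our sampler combines three familiar devices: fingerprints, as in the container method [Kleitman and Winston, 1982], closure predictors [Helmbold et al., 1990], and doubling weights [Clarkson, 1995; Alon et al., 2003].

## 2 Problem setting

Let $\mathcal Z$ be countable and $\mathcal F\subseteq\{0,1\}^{\mathcal Z}$. The sampler knows $\mathcal F$ and a bound $n\ge2$ on the stream length. In the analysis, shorter streams are padded arbitrarily. An *oblivious* adversary fixes the stream beforehand. An *adaptive* adversary sees all earlier weights and random bits before choosing $z_t$.

A sequence $z_1,\dots,z_m$ is an *eluder sequence* if each $z_i$ has a *witness* $f_i\in\mathcal F$ with

$$
f_i(z_i)=1,\qquad f_i(z_j)=0\quad\text{for all }j<i.
$$

Let $D<\infty$ be the greatest length of such a sequence. We assume $V\ge1$. Following the zero branch of a shattered tree produces an eluder sequence, so $V\le L\le D$.

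We use two standard covering facts.

- **Sauer's lemma.** The class has at most $(n+1)^V$ patterns on a fixed stream.
- **Littlestone covers** [Ben-David et al., 2009]. There are at most $(n+1)^L$ deterministic predictors, each seeing only $z_1,\dots,z_t$ at round $t$, such that for every stream and every $f$, one of them outputs $f(z_t)$ on all rounds.

**Notation.** We put $[n]=\{1,\dots,n\}$. A set of rounds is called an eluder sequence if its examples form one in time order. Tildes suppress powers of $\log(n/(\varepsilon\delta))$.

## 3 Fingerprint doubling

The sampler passes the stream through successive halving stages. Each stage *marks* the rounds that it will keep outright. Its marks come from a vote among simpler rules, whose decisions we call *flags*.

### 3.1 Flagging rounds from a seed

Fix positive integers $W,k,c$ with $k,c\le W$, and a *seed* $S\subseteq[n]$. A *fingerprint* is a subset of $[n]$ of size at most $k$. The set $\Phi$ of fingerprints has $|\Phi|\le(n+1)^k$. We define the flags recursively, together with three notions.

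- Round $t$ is **open for $\phi$** if some $g\in\mathcal F$ has $g(z_t)=1$ and $g(z_s)=0$ for all $s\in S\setminus\phi$ with $s<t$.
- An unflagged round $t$ is a **false alarm for $f$** if $f(z_t)=0$, yet some $g\in\mathcal F$ has $g(z_t)=1$ and $g(z_s)\le f(z_s)$ for every $s<t$ that is unflagged or belongs to $S$.
- A pair $(f,T)$ **fits $\phi$** if $F_T(f)\le W$ and $\{s\in S\cap[T]:f(z_s)=1\}\subseteq\phi$.

Let $A_t(\phi)$ be the largest number of false alarms for $f$ in $[T]$, over pairs $(f,T)$ that fit $\phi$ and have $0\le T\le t$. The *mass* of $\phi$ is

$$
\mu_t(\phi)=2^{\lfloor A_t(\phi)/c\rfloor}/|\Phi|.
$$

Round $t$ is flagged exactly when

$$
\sum_{\phi:\ t\text{ is open for }\phi}\mu_{t-1}(\phi)\ge1.
\tag{2}
$$

This decision depends only on $z_1,\dots,z_t$ and $S\cap[t-1]$.

### 3.2 Choosing when to keep an example

Set

$$
h=\Bigl\lceil\log_2\frac{2n}\delta\Bigr\rceil,\quad
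\eta=\frac{\varepsilon}{2h},\quad
\delta_0=\frac{\delta}{2h},\quad
\ell=\Bigl\lceil\log_2\frac{8n}{\eta\delta_0}\Bigr\rceil,\quad
\Lambda=\Bigl\lceil\frac{48\ell^2}{\eta^2}\Bigr\rceil,
$$

and let $W_1=\Lambda d$ and $W_0=\min\{\ell^3\Lambda^2,W_1\}$. A *scale* is a power of two $W$ with $\ell^3\Lambda^2<W<2\min\{W_1,n\}$. At scale $W$ we use

$$
k=\bigl\lceil(W/\Lambda^2)^{1/3}\bigr\rceil,\qquad
c=\bigl\lfloor W/(\Lambda k)\bigr\rfloor,\qquad
q=k/(6W).
$$

These choices satisfy $\ell\le k\le W$ and $1\le c\le W$.

Let $S$ contain each round independently with probability $q$, and put

$$
\beta_t^W=\mathbb P_S(t\text{ is not flagged at scale }W).
$$

The seed is averaged out with the stream held fixed, so $\beta_t^W$ is a deterministic function of $z_1,\dots,z_t$. Round $t$ is **marked** if either of the following holds:

- **(M1)** Some $f\in\mathcal F$ has $f(z_t)=1$ and $F_t(f)\le W_0$.
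- **(M2)** Some scale $W$ has $\beta_t^W<1/2$.

> **Algorithm 1 (Halving with fingerprint doubling).**
> Run stages $i=0,\dots,h-1$. Each applies (M1) and (M2) to its own input stream. Every new example enters stage $0$.
>
> 1. If stage $i$ marks the example, keep it with weight $2^i$.
> 2. Otherwise draw a fresh uniform sign. Discard the example on $-1$, and pass it to the next stage on $+1$.
> 3. Keep any example that passes all stages, with weight $2^h$.

### 3.3 Computation

The marking rule enumerates seeds and fingerprints and optimises over $\mathcal F$. Our guarantees concern the number of kept examples, and we make no claim of computational efficiency.

## 4 Coreset analysis

Theorem 1 reduces to a statement about one stage. Let $u_t$ be the indicator that round $t$ is unmarked, and let $\xi_t$ be a fresh uniform sign drawn after $z_t$.

**Proposition 2 (One halving stage).** On every stream, a stage marks $O(\ell\Lambda^{4/3}Dd^{2/3})$ rounds. Suppose that $d=L$, or that $d=V$ and the stream is independent of the signs. Then, with probability at least $1-\delta_0$,

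$$
\Bigl|\sum_{t\le T}\xi_tu_tf(z_t)\Bigr|\le\eta F_T(f)
\qquad\text{for all }f\in\mathcal F,\ T\le n.
\tag{3}
$$

### 4.1 Proof of the upper bound

In Steps 1–3, the stream and the scale are fixed. Two consequences of the definitions will be used repeatedly. If $(f,T)$ fits $\phi$, then so does $(f,T')$ for every $T'\le T$. Moreover, every false alarm for $f$ in $[T]$ is open for $\phi$.

**Step 1: Describe each hypothesis on the unflagged rounds.**

**Lemma 3 (Short descriptions).** For each seed $S$ there are at most $(n+1)^{k+ck\ell}$ online predictors, defined independently of the stream, with the following property. If $(f,T)$ fits some fingerprint, one of them outputs $f(z_t)\mathbf 1\{t\text{ is unflagged}\}$ for every $t\le T$.

*Proof.* The count $A_t(\phi)$ increases by at most one per round. An increase at round $t$ requires $t$ to be unflagged and open for $\phi$. By (2), it therefore requires $\mu_{t-1}(\phi)<1$. Hence

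$$
A_n(\phi)\le c\lceil\log_2|\Phi|\rceil\le ck\ell.
\tag{4}
$$

Index the predictors by pairs $(\phi,E)$, where $\phi\in\Phi$ and $E\subseteq[n]$ has size at most $ck\ell$. The predictor outputs $1$ at round $t$ exactly when $t$ is unflagged, $t\notin E$, and some $g\in\mathcal F$ with $g(z_t)=1$ vanishes on both of the following sets:

- the earlier rounds of $S\setminus\phi$;
- the earlier unflagged rounds on which the predictor output $0$.

Given $(f,T)$, take $\phi=\{s\in S\cap[T]:f(z_s)=1\}$, and let $E$ be the false alarms for $f$ in $[T]$. This is a valid index by (4).

Suppose the outputs before an unflagged round $t\le T$ are correct. The condition on $g$ is then the one in the definition of a false alarm. If $f(z_t)=1$, then $g=f$ satisfies it and $t\notin E$, so the output is $1$. If $f(z_t)=0$, then either no such $g$ exists or $t\in E$, so the output is $0$. ∎

**Step 2: Merge false alarms to bound the total mass.**

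**Lemma 4 (Total mass).** For every seed,

$$
Z:=\sum_\phi\mu_n(\phi)\le1+8DW/c^2.
$$

*Proof.* We associate a *batch* with each doubling. Fix $\phi$, and let $t_j$ be the first time at which $A_t(\phi)=jc$, with $t_0=0$. For each $j\ge1$ for which $t_j$ exists, write $b=(\phi,j)$.

Some pair $(f_b,t_j)$ fits $\phi$ and has $jc$ false alarms. At most $(j-1)c$ of them lie in $[t_{j-1}]$. Choose a set $E_b$ of $c$ of them in $(t_{j-1},t_j]$, and put

$$
X_b=\{s\le t_j:f_b(z_s)=1\},\qquad y_b=2^{j-1}/|\Phi|.
$$

The sets $E_b$ and $X_b$ are disjoint, and $|E_b\cup X_b|\le2W$. With $y=\sum_by_b$, we have $Z=1+y$.

If $t\in E_b$, then $t$ is unflagged and open for $\phi$, and $\mu_{t-1}(\phi)=y_b$. Each fingerprint has at most one batch containing $t$. Thus (2) gives

$$
\sum_{b:\,t\in E_b}y_b<1\qquad\text{for every round }t.
\tag{5}
$$

Select each batch independently with probability $py_b$, where $p=c/(4W)$. Let $Y=\bigcup E_b\setminus\bigcup X_b$, with both unions taken over the selected batches.

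The set $Y$ is an eluder sequence. To see this, let $t\in Y\cap E_b$ for a selected $b$. Since $t$ is a false alarm, some $g$ has $g(z_t)=1$ and $g\le f_b$ on earlier unflagged rounds. Earlier members of $Y$ are unflagged and lie outside $X_b$, so $g$ vanishes on them.

To bound $|Y|$ from below, count the members of each selected $E_b$ that lie in no other selected $E_{b'}\cup X_{b'}$. By (5),

$$
\begin{aligned}
D\ge\mathbb E|Y|
&\ge pcy-p^2\sum_{b'}y_{b'}\sum_{t\in E_{b'}\cup X_{b'}}\ \sum_{b:\,t\in E_b}y_b\\
&\ge pcy-2Wp^2y=\frac{c^2y}{8W}.
\end{aligned}
$$

Rearranging proves the lemma. ∎

**Step 3: Merge fingerprints to count the flags.**

**Lemma 5 (Number of flags).** The set $R$ of flagged rounds satisfies

$$
\mathbb E_S|R|\le12W\Bigl(\frac Dk+1+\frac{8DW}{c^2}\Bigr).
$$

*Proof.* First fix $S$, and select each $\phi$ independently with probability $\min\{1,\mu_n(\phi)\}$. Masses never decrease. By (2), each flagged round is therefore open for some selected fingerprint with probability at least $1-1/e>1/2$. The union of the selected fingerprints has expected size at most $kZ$.

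Consider the rounds of $R\cap S$ that are open for a selected fingerprint and lie outside this union. They form an eluder sequence, with witnesses supplied by the definition of an open round. Taking expectations over the selection gives

$$
\tfrac12|R\cap S|\le D+kZ.
$$

Whether $t$ is flagged does not depend on whether $t\in S$. Hence $\mathbb E_S|R\cap S|=q\,\mathbb E_S|R|$. Substitute $q=k/(6W)$ and apply Lemma 4. ∎

**Step 4: Count the marks.** We place the rounds marked by (M1) into $W_0$ bins, using the pigeonhole argument of Russo and Van Roy [2013]. The hypothesis that causes such a mark has fewer than $W_0$ earlier errors, so it vanishes on some bin. Put the new round in that bin. Every bin remains an eluder sequence, so the number of these marks is at most

$$
W_0D\le(\ell^3\Lambda^2)^{1/3}(\Lambda d)^{2/3}D=\ell\Lambda^{4/3}Dd^{2/3}.
$$

At scale $W$, rule (M2) marks at most $2\,\mathbb E_S|R|$ rounds. The parameters satisfy

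$$
W/k\le(\Lambda W)^{2/3},\qquad
W^2/c^2\le4\Lambda^2k^2\le16(\Lambda W)^{2/3}.
$$

By Lemma 5, this scale contributes $O(D(\Lambda W)^{2/3}+W)$ marks. Summing over powers of two $W<2\Lambda d$, and using $d\le D$, proves the first claim of Proposition 2.

**Step 5: Control the halving error.** Call a sequence *predictable* if its $t$-th entry is determined before $\xi_t$ is drawn. Section 4.2 proves the following bound.

**Lemma 6 (Averaged descriptions).** Fix a finitely supported distribution of seeds. For each seed $S$, let $v^{S,1},\dots,v^{S,N}$ be predictable sequences in $[0,2]$. With probability at least $1-\delta'$, for every $T$ and every map $S\mapsto a(S)\in[N]$, the average $v_t=\mathbb E_Sv_t^{S,a(S)}$ satisfies

$$
\Bigl|\sum_{t\le T}\xi_tv_t\Bigr|\le\frac\eta2\sum_{t\le T}v_t+\frac2\eta\ln\frac{2N}{\delta'}.
$$

We apply the lemma once per scale and once more for large losses. There are at most $n$ scales, so we take $\delta'=\delta_0/(n+1)$. Then $\ln(2/\delta')\le\ell$. Write $F=F_T(f)$.

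*Small losses, $F\le W_0$.* Rule (M1) marks every error of $f$ in $[T]$. The left side of (3) is zero.

*Large losses, $F>W_1$.* Use a single seed and the sequences from the appropriate covering fact in Section 2, multiplied by $u_t$. When $d=V$, condition on the stream first. There are at most $(n+1)^d$ sequences, so the left side of (3) is at most

$$
\eta F/2+4d\ell/\eta\le\eta F.
$$

*Intermediate losses, $W_0<F\le W_1$.* There is a scale with $W/2<F\le W$. For each seed, multiply the outputs of the predictors in Lemma 3 by $u_t/\beta_t^W$, interpreted as zero on marked rounds. By (M2), the results lie in $[0,2]$. Add the zero sequence. The number $N$ of sequences satisfies $\ln(2N/\delta')\le3ck\ell^2$.

Call $S$ *good* if $f$ has at most $k$ errors in $S\cap[T]$. The probability that $S$ is not good is at most

$$
\binom Wkq^k\le(e/6)^k\le2^{-\ell}\le\eta/8.
$$

For good seeds choose the predictor given by Lemma 3, and otherwise choose zero. On unmarked rounds $t\le T$, the average is

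$$
v_t=f(z_t)\,\frac{\mathbb P_S(t\text{ is unflagged and }S\text{ is good})}{\beta_t^W}.
$$

Consequently $0\le u_tf(z_t)-v_t\le\eta f(z_t)/4$ for every $t\le T$. Since $ck\le W/\Lambda$, Lemma 6 bounds the left side of (3) by

$$
\frac{\eta F}4+\frac{\eta F}2+\frac{6ck\ell^2}{\eta}
\le\frac{3\eta F}4+\frac{\eta W}8\le\eta F.
$$

This completes the proof of Proposition 2.

**Step 6: Compose the stages.** An input to a stage can depend on that stage's earlier signs, but not on its current or later signs. For an oblivious adversary, the entire input of a stage is independent of that stage's signs. Proposition 2 therefore applies to all $h$ stages, with total failure probability at most $\delta/2$.

Fix $f$ and $T$, and consider only the first $T$ examples. Let $G_i$ be the weighted loss of the examples kept before stage $i$, plus $2^i$ times the loss of those passing the first $i$ stages. Then $G_0=F_T(f)$, and $G_h$ is the weighted loss of the coreset. Inequality (3) gives $|G_{i+1}-G_i|\le\eta G_i$. Since

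$$
1-\varepsilon\le(1-\eta)^h\le(1+\eta)^h\le1+\varepsilon,
$$

we obtain (1).

The probability that any example passes all stages is at most $n2^{-h}\le\delta/2$. If none does, only marked examples are kept, and there are $O(h\ell\Lambda^{4/3}Dd^{2/3})$ of them. Substituting the parameters proves Theorem 1. ∎

### 4.2 Concentration for averaged descriptions

*Proof of Lemma 6.* Fix $\lambda\in\{-\eta/2,\eta/2\}$. For $v\in[0,2]$ we have $\cosh(\lambda v)\le e^{\lambda^2v^2/2}\le e^{\lambda^2v}$. Therefore

$$
M_T=\mathbb E_S\frac1N\sum_{a=1}^N\exp\Bigl(\sum_{t\le T}(\lambda\xi_t-\lambda^2)v_t^{S,a}\Bigr)
$$

is a nonnegative supermartingale with $M_0=1$. By Ville's inequality, $M_T\le2/\delta'$ for all $T$, except with probability $\delta'/2$.

On this event, retain only the term $a(S)$ for each seed and apply Jensen's inequality. This gives

$$
\sum_{t\le T}(\lambda\xi_t-\lambda^2)v_t\le\ln(2N/\delta').
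$$

The last step is pathwise, so the map $a$ may depend on the whole game. Combining the two values of $\lambda$ proves the lemma. ∎

## 5 Lower bounds for online coresets

We say that a sampler has *size $m$* against a family of adversaries if, against each of them, with probability at least $2/3$, it keeps at most $m$ examples and satisfies (1) with $\varepsilon=1/6$. Both lower bounds below remain valid if (1) is required only at the last round and the kept examples may be reweighted in hindsight.

**Theorem 7 (Online versus offline).** There is a universal $c_0>0$ with the following property. For all integers $D\ge L\ge1/c_0$, there are a horizon $n\le D^{3/2}$ and a class on at most $n^3$ points, with eluder dimension at most $D$ and Littlestone dimension at most $L$, for which every sampler against oblivious adversaries has size at least

$$
c_0\,D\sqrt L/\log^{3/2}L.
$$

**Theorem 8 (Adaptive versus oblivious).** For every $n=K^3$ with integer $K\ge4$, there is a class that admits size $\widetilde O(n^{8/9})$ against oblivious adversaries but requires size at least $n/6$ against adaptive adversaries.

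### 5.1 A class with hidden groups

Fix $K\ge4$. A *position* is a triple $t=(j,i,a)\in[K]^3$. It lies in *phase* $j$, *group* $(j,i)$ and *slot* $a$. A *path* $\pi\in[K]^K$ selects group $(j,\pi_j)$ in each phase. Let $Q_\pi$ be the $K^2$ positions in the selected groups.

Each path has a *guard set* $P_\pi$, containing one position from every group. It also gives each position $t$ in phase $j$ a *tag* $\tau_\pi(t)\in[K^6]$, which depends only on $t$ and $\pi_1,\dots,\pi_{j-1}$. Put

$$
s_0=\lceil2K^2\ln K\rceil,\qquad\theta=\lceil7K\ln K\rceil.
$$

**Lemma 9 (Tags and guards).** The tags and guard sets can be chosen so that:

(a) If two paths first differ in phase $j$, their tags agree at fewer than $2K$ positions in later phases.

(b) No set of $s_0$ positions is disjoint from the guard sets of $\theta$ distinct paths.

*Proof.* Choose an independent uniform tag for each position and path prefix. A fixed pair of paths violates (a) with probability at most

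$$
\binom{K^3}{2K}K^{-12K}\le K^{-6K}.
$$

There are at most $K^{2K}$ pairs.

Choose all guards independently and uniformly within their groups. A guard set avoids a fixed set $Y$ with probability $\prod_G(1-|Y\cap G|/K)\le e^{-|Y|/K}$, where $G$ ranges over groups. Thus (b) fails with probability at most

$$
\exp\bigl(3s_0\ln K+\theta K\ln K-s_0\theta/K\bigr)\le K^{-s_0/2}.
$$

The two failure probabilities sum to less than one. ∎

A *gadget* is a set partitioned into $K$ slots, together with a class $\mathcal G$ of binary functions on it. We require that $\mathcal G$ contains the zero function and that every other member has at most one zero in each slot. We use two gadgets.

- The **cube** has one element in each slot and contains all $2^K$ functions.
- In the **tree**, slot $a$ consists of the binary strings of length $a-1$. Besides zero, it contains a function $g_x$ for each $x\in\{0,1\}^K$. Here $g_x(r)=0$ exactly when the string $r0$ is a prefix of $x$.

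An example is a triple $(t,\tau,r)$, where $t=(j,i,a)$ is a position, $\tau\in[K^6]$, and $r$ belongs to slot $a$ of the gadget. For a path $\pi$ and $\mathbf g=(g_1,\dots,g_K)\in\mathcal G^K$, define

$$
f_{\pi,\mathbf g}(t,\tau,r)=
\begin{cases}
1&\text{if }\tau\ne\tau_\pi(t)\text{ or }t\in P_\pi,\\
g_j(r)&\text{otherwise, if }i=\pi_j,\\
0&\text{otherwise.}
\end{cases}
\tag{6}
$$

Let $\mathcal F_K$ be the class of these functions.

### 5.2 Bounding the eluder dimension

**Lemma 10.** For either gadget, $\mathcal F_K$ has eluder dimension $O(K^2\log K)$.

*Proof.* Take an eluder sequence, let $\pi^*$ be the path of its last witness, and delete the last example. The remaining examples are distinct. They all carry the tags of $\pi^*$, because that witness vanishes on them.

Call an example *forced* if its witness equals one through the first case of (6), and *local* otherwise. Call it a *repeat* if its position occurred earlier in the sequence.

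A repeat cannot be forced, since its witness would also equal one on the earlier example with the same position and tag. The witness of a local example uses a nonzero gadget function that vanishes on all earlier examples of the same group. Those earlier examples must therefore occupy distinct slots. It follows that each group contains at most one repeat. Delete these repeats, of which there are at most $K^2$.

The remaining positions are distinct. Every witness after the first $s_0$ examples has a guard set that avoids their positions. By Lemma 9(b), these later witnesses use fewer than $\theta$ paths.

Each such path $\pi$ accounts for at most one forced example, because every hypothesis with that path equals one there. A local example for $\pi$ has a position $t\in Q_\pi$ with $\tau_\pi(t)=\tau_{\pi^*}(t)$. This position lies in one of three sets:

- the set $Q_{\pi^*}$;
- the group selected by $\pi$ in the phase where it first differs from $\pi^*$;
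- the fewer than $2K$ later positions allowed by Lemma 9(a).

The original sequence therefore has length at most

$$
1+K^2+s_0+\theta+K^2+3K\theta=O(K^2\log K).
$$

This proves the lemma. ∎

### 5.3 Forcing the sampler to keep examples

Let $\mathcal F_K^{(J)}$ be the union of $J$ copies of $\mathcal F_K$ on disjoint domains. Each function is zero outside its own copy.

**Lemma 11.** At horizon $JK^3$, every sampler for $\mathcal F_K^{(J)}$ has size at least $JK^3/6$. This holds against oblivious adversaries for the cube, and against adaptive adversaries for the tree.

*Proof.* Suppose a sampler has size $m$. We may make it stop keeping examples once it has kept $m$, since this does not reduce its success probability.

The adversary treats the copies in turn. In each it draws an independent uniform path $\pi$ and presents all positions in lexicographic order, with tags $\tau_\pi(t)$. For the cube, this specifies the stream. For the tree, the string $r$ records the sampler's earlier decisions in the current group, with $1$ for discarded and $0$ for kept.

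Let $\mathcal C$ be the kept positions in one copy. The interaction up to the end of phase $j$ is independent of $\pi_j$, so

$$
\mathbb E|\mathcal C\cap Q_\pi|=\mathbb E|\mathcal C|/K.
\tag{7}
$$

For each phase $j$, some gadget function $g_j$ equals the indicator of being discarded on the presented examples of group $(j,\pi_j)$. For the tree, it is the function indexed by that group's full decision string.

The hypotheses $f_{\pi,\mathbf 0}$ and $f_{\pi,\mathbf g}$ then agree on every kept example. Their total losses are

$$
K^2\qquad\text{and}\qquad K^2+|Q_\pi\setminus(P_\pi\cup\mathcal C)|.
$$

We have $|P_\pi\cap Q_\pi|=K\le K^2/4$. If also $|\mathcal C\cap Q_\pi|\le K^2/4$, the second loss is at least $3K^2/2$. No common estimate has relative error $1/6$ for both losses.

Success therefore requires $|\mathcal C\cap Q_\pi|>K^2/4$ in every copy. Sum (7) over the copies and apply Markov's inequality. The success probability is at most $4m/(JK^3)$, so $m\ge JK^3/6$. ∎

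*Proof of Theorem 7.* Use the cube. Choose $K=\lfloor c_1\sqrt{L/\log L}\rfloor$, with $c_1$ a small enough constant that $2K^2+1\le L$ and Lemma 10 bounds the eluder dimension of $\mathcal F_K$ by $L$. For small enough $c_0$ we have $K\ge4$. Take $J=\lfloor D/L\rfloor$.

An eluder sequence for $\mathcal F_K^{(J)}$ restricts to an eluder sequence in each copy, so its length is at most $JL\le D$. In a shattered tree, label one at the root restricts the hypotheses to one copy. The Littlestone dimension is therefore at most

$$
1+\log_2|\mathcal F_K|\le1+K\log_2K+K^2\le L.
$$

The horizon is $n=JK^3\le D^{3/2}$, and the domain has $JK^9\le n^3$ points. Lemma 11 gives the stated size. ∎

*Proof of Theorem 8.* Use one copy of the tree class. Lemma 11 gives the adaptive lower bound.

On any $v$ strings, the zero set of $g_x$ is either empty or determined by its longest member. The gadget thus has at most $v+2$ patterns on them, including the zero function. It follows that $\mathcal F_K$ has at most $K^K(v+2)^K$ patterns on $v$ examples, so $V=O(K\log K)$. Theorem 1 and Lemma 10 now give oblivious size

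$$
\widetilde O(DV^{2/3})=\widetilde O(K^{8/3})=\widetilde O(n^{8/9}).
$$

This proves the theorem. ∎

## 6 Discussion

For binary losses, online coresets can be polynomially smaller than the sensitivity-sampling bound, but they cannot always match offline coresets. At constant accuracy and polynomial horizon, their worst-case size lies between $\widetilde\Omega(D^{3/2})$ and $\widetilde O(D^{5/3})$.

The exact exponent remains open. One possible source of slack is Lemma 4, which allows all errors of one hypothesis to fall on the false alarms of others. We also do not know whether $\varepsilon^{-8/3}$ can be replaced by $\varepsilon^{-2}$, or whether the marking rule has an oracle-efficient implementation.

The improvement over the product bound does not extend to general real-valued losses. Take $J$ blocks of $M$ points, and let each hypothesis have arbitrary values in $\{1,2\}$ on one block and zero elsewhere. The online sensitivities $\max_f f(z_t)/F_t(f)$ sum to $O(J\log n)$, and the class has logarithmic size $M+\log_2J$. If half of a block is discarded, two hypotheses agree on the kept points while their losses differ by a factor of at least $3/2$. Even an offline coreset of accuracy $1/6$ therefore needs $JM/2$ points.
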